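# The Critical Tolerance of the Adaptive Two-Stage Proximal Algorithm Is 2/5 in All Hadamard Spaces Except Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive two-stage proximal algorithm contains a tolerance $\tau$, which Semenov and Vedel restrict to $(0,1/3)$. We ask how the admissible range of $\tau$ depends on the underlying Hadamard space. The problems considered are solvable, pseudomonotone and of Lipschitz type, with the usual convexity and semicontinuity properties. In every Hadamard space the algorithm converges weakly for $\tau<2/5$. For the same $\tau$ its Halpern regularization converges in the metric, which settles a question left open by those authors. In every Hadamard space other than an $\mathbb R$-tree, both algorithms can fail for each $\tau>2/5$. In a locally compact space, the value $2/5$ itself is admissible for the unregularized algorithm exactly when there is no flat triangle. On $\mathbb R$-trees with more than one point, its critical tolerance lies between $1/2$ and $4/7$.

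**Keywords**

Equilibrium problem, Hadamard space, two-stage proximal algorithm, adaptive step size, Halpern regularization, $\mathbb R$-tree, flat triangle

## 1. Introduction

Optimization problems, variational inequalities and games have a common formulation as the equilibrium problem [2]

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad\forall y\in C. \tag{1}$$

One method for (1) is the extraproximal analogue of Korpelevich's method [3]. Another is the two-stage scheme

$$y_n=\operatorname{prox}_{\lambda_nF(y_{n-1},\cdot)}x_n,\qquad x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n .$$

It goes back to Popov [4], and was extended to bifunctions in [5] and to Hadamard spaces in [6].

Semenov and Vedel [1] equip both methods with a step size rule that needs no Lipschitz constants. The rule contains a tolerance $\tau$, and a larger $\tau$ permits longer steps. They take $\tau<1$ for the extraproximal method and $\tau<1/3$ for the two-stage method. They also propose a Halpern regularization of the latter and leave its convergence for pseudomonotone bifunctions open [1, Remark 4].

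Parameter ranges of related methods have been studied in linear spaces. For an $L$-Lipschitz monotone operator, Popov's method admits constant steps below $1/(2L)$ [7]. Without constraints the bound becomes $1/(\sqrt3L)$ [8]. Sharp ranges for the reflected splittings and for the golden ratio algorithm are given in [9, 10]. These results do not treat the adaptive rule of [1], nor the influence of the geometry.

For a Hadamard space $X$, let $T(X)$ be the set of all $\tau>0$ for which the adaptive two-stage algorithm converges weakly to a solution, for all initial data and all solvable problems in $X$ that satisfy the assumptions of [1] (conditions 1–5 below). We prove the following.

| Space $X$ | Admissible tolerances |
|---|---|
| contains a flat triangle | $T(X)=(0,\frac25)$ |
| locally compact, no flat triangle, not an $\mathbb R$-tree | $T(X)=(0,\frac25]$ |
| any space that is not an $\mathbb R$-tree | $(0,\frac25)\subseteq T(X)\subseteq(0,\frac25]$ |
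| $\mathbb R$-tree with more than one point | $(0,\frac12)\subseteq T(X)\subseteq(0,\frac47)$ |

The first row covers Hilbert spaces of dimension at least two and the manifolds of positive definite matrices of order at least two. The second covers the hyperbolic spaces of finite dimension at least two. We also prove convergence of the regularized algorithm for $\tau<2/5$, and show that outside trees this bound cannot be raised.

The sufficiency of $\tau<2/5$ follows from a short energy estimate in the spirit of [7]. Most of the work goes into the converse, which must be proved in an arbitrary, possibly singular, space, and into the case of trees.

## 2. Preliminaries

We use the terminology of [11, 12]. Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. The point of the geodesic $[x,y]$ at distance $(1-t)d(x,y)$ from $x$ is written $tx\oplus(1-t)y$. We have

$$d^2(tx\oplus(1-t)y,w)\le t\,d^2(x,w)+(1-t)d^2(y,w)-t(1-t)d^2(x,y), \tag{2}$$

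$$|d^2(w,p)-d^2(w,q)-d^2(w',p)+d^2(w',q)|\le 2\,d(p,q)\,d(w,w'). \tag{3}$$

Weak convergence is defined through asymptotic centres. Bounded sequences have weakly convergent subsequences, and closed convex sets contain the weak limits of their sequences. Convex lower semicontinuous functions are weakly lower semicontinuous. Let $f$ be such a function on a closed convex set $C$, and let

$$p=\operatorname{prox}_fx=\arg\min_C\big(f+\tfrac12d^2(\cdot,x)\big).$$

Then

$$2\big(f(p)-f(w)\big)\le d^2(w,x)-d^2(p,x)-d^2(w,p)\qquad\forall w\in C. \tag{4}$$

A *flat triangle* is a subset of $X$ isometric to a nondegenerate solid Euclidean triangle. The space is an *$\mathbb R$-tree* if all its geodesic triangles are tripods. We need four known facts.

**Lemma 1** (Opial's argument; see the proof of [1, Theorem 1]). Let $S\subseteq X$ be nonempty. Suppose that $\lim d(x_n,z)$ exists for every $z\in S$ and that all weak cluster points of $(x_n)$ lie in $S$. Then $(x_n)$ converges weakly to a point of $S$.

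**Lemma 2** ([12, II.2.9, II.2.10]). Suppose that $x,y,w$ satisfy all three triangle inequalities strictly and that (2) is an equality for $t=1/2$. Then $x,y,w$ span a flat triangle.

**Lemma 3** (Kleiner [13, Theorem A]). Suppose that $X$ is not an $\mathbb R$-tree, equivalently, that its geometric dimension is at least two. Then rescaled subsets of $X$ converge to a Euclidean disc in the Gromov–Hausdorff sense. Thus, for every disc $D\subset\mathbb C$ and every $\delta>0$, after multiplying $d$ by a constant there is a map $v\mapsto\hat v$ from $D$ to $X$ with
$$\big|d(\hat v,\hat v')-|v-v'|\big|\le\delta\qquad\forall v,v'\in D.$$

**Lemma 4** ([14, Lemma 2.6]). Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n$. Suppose that $\limsup\beta_{n_k}\le0$ for every subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.

## 3. Equilibrium problems in Hadamard space

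Let $C\subseteq X$ be nonempty, closed and convex. As in [1], the bifunction $F:C\times C\to\mathbb R$ is subject to the following conditions.

1. $F(x,x)=0$.
2. Each $F(x,\cdot)$ is convex and lower semicontinuous.
3. Each $F(\cdot,y)$ is weakly upper semicontinuous.
4. $F$ is pseudomonotone: $F(x,y)\ge0$ implies $F(y,x)\le0$.
5. $F$ is of Lipschitz type: for some $a,b>0$,
$$F(x,y)\le F(x,z)+F(z,y)+a\,d^2(x,z)+b\,d^2(z,y)\qquad\forall x,y,z\in C.$$

We call problem (1) *admissible* if conditions 1–5 hold and its solution set $S$ is nonempty. In this case $S$ is closed and convex [15], and $F(y,z)\le0$ for all $y\in C$, $z\in S$.

Replacing $(d,F)$ by $(\kappa d,\kappa^2F)$ preserves admissibility and changes no iterate of the algorithms below. We may therefore rescale $X$ freely.

## 4. Adaptive algorithm

The following is Algorithm 2 of [1], with no restriction on $\tau$. We omit its stopping test, since the iterates stay constant once that test is met.

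**Algorithm 1.**

**Initialization.** Take $x_1,y_0\in C$, $\tau>0$, $\lambda_1>0$ and $n=1$.

**Step 1.** Put $z_n=x_n$.

**Step 2.** Compute $y_n=\operatorname{prox}_{\lambda_nF(y_{n-1},\cdot)}z_n$ and $x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}z_n$.

**Step 3.** With $E_n=F(y_{n-1},x_{n+1})-F(y_{n-1},y_n)-F(y_n,x_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\lambda_n,&E_n\le0,\\[2pt] \min\Big\{\lambda_n,\ \dfrac\tau2\,\dfrac{d^2(y_{n-1},y_n)+d^2(y_n,x_{n+1})}{E_n}\Big\},&E_n>0.\end{cases}$$

Increase $n$ by one and return to Step 1.

Only Step 1 will change in Section 5. We write

$$\Delta_n=d(y_{n-1},y_n),\quad e_n=d(y_n,x_{n+1}),\quad s_n=d(z_n,y_n),\quad m_n=d(z_n,x_{n+1}).$$

The steps $\lambda_n$ do not increase, and by condition 5 they are bounded away from zero. Hence $\tau_n=\tau\lambda_n/\lambda_{n+1}$ satisfies $\tau_n\ge\tau$ and $\sum(\tau_n-\tau)<\infty$. Step 3 gives

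$$2\lambda_nE_n\le\tau_n(\Delta_n^2+e_n^2). \tag{5}$$

In the convergence proofs $\tau<1$, and we consider only indices so large that $\tau_n<1$. Put $\rho_n=\tau_n/(2-\tau_n)$. The limit of $\rho_n$ is less than $1/4$ exactly when $\tau<2/5$. By (4),

$$R_n(w):=2\lambda_n\big(F(y_n,w)-F(y_n,x_{n+1})\big)+d^2(w,z_n)-m_n^2-d^2(w,x_{n+1})\ge0\qquad\forall w\in C.$$

**Lemma 5.** For any choice of $z_n\in C$ in Step 1 and all $w\in C$,

$$d^2(x_{n+1},w)+R_n(w)\le d^2(z_n,w)-s_n^2-e_n^2+2\lambda_nE_n+2\lambda_nF(y_n,w), \tag{6}$$

$$e_n^2+\tfrac12R_n(y_n)\le\lambda_nE_n\le\rho_n\Delta_n^2. \tag{7}$$

In Algorithm 1 we also have $s_{n+1}\le m_n$.

*Proof.* Inequality (4) for $y_n$, tested at $x_{n+1}$, reads
$$0\le2\lambda_n\big(F(y_{n-1},x_{n+1})-F(y_{n-1},y_n)\big)+m_n^2-s_n^2-e_n^2.$$
Adding the definition of $R_n(w)$ gives (6). The choice $w=y_n$ gives the left half of (7). Then (5) yields $2\lambda_nE_n\le\tau_n(\Delta_n^2+\lambda_nE_n)$, which is the right half.

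For the last claim, apply (4) to $y_{n+1}$ and to $x_{n+1}$:
$$s_{n+1}^2/\lambda_{n+1}\le F(y_n,x_{n+1})-F(y_n,y_{n+1})\le m_ns_{n+1}/\lambda_n.$$
It remains to recall that $\lambda_{n+1}\le\lambda_n$. ■

**Lemma 6.** Let $(x_n)$ be bounded, and let $\Delta_n$, $s_n$ and $d(x_n,z_n)$ tend to zero along a subsequence. Then all weak cluster points of $x_n$ along this subsequence lie in $S$. In particular, suppose that in Algorithm 1 $\Delta_n\to0$ and $\lim d(x_n,z)$ exists for each $z\in S$. Then $(x_n)$ and $(y_n)$ converge weakly to the same solution.

*Proof.* Along the subsequence, (7) shows that $e_n$, $E_n$ and $m_n\le s_n+e_n$ tend to zero. By (6), $\liminf F(y_n,w)\ge0$ for each $w\in C$. Since $d(x_n,y_n)\to0$, condition 3 gives the first claim. For the second, note that $s_n\le\Delta_n+e_{n-1}\to0$ and apply Lemma 1. ■

Fix $z\in S$ and put $W_n=d^2(x_n,z)+e_{n-1}^2$. For Algorithm 1, inequality (6) and $F(y_n,z)\le0$ give

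$$W_{n+1}+R_n(z)+\big(s_n^2+e_{n-1}^2-\tfrac12\Delta_n^2\big)+2\big(\rho_n\Delta_n^2-\lambda_nE_n\big)\le W_n+\big(2\rho_n-\tfrac12\big)\Delta_n^2. \tag{8}$$

Both brackets on the left are nonnegative, by $\Delta_n\le s_n+e_{n-1}$ and (7).

**Theorem 1.** Let $X$ be a Hadamard space, let problem (1) be admissible, and let $\tau<2/5$. Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same solution.

*Proof.* The coefficient $2\rho_n-\frac12$ in (8) has a negative limit. Hence $W_n$ converges and $\Delta_n\to0$. By (7), $e_n\to0$, so $d(x_n,z)$ converges. Lemma 6 applies. ■

**Remark 1.** With a constant step $\lambda<1/b$, condition 5 gives (7) with $\rho_n=\lambda a/(1-\lambda b)$. The same proof then works for $\lambda<1/(4a+b)$. The bound in [6] is $1/(4a+2b)$.

At $\tau=2/5$ the decrease in (8) disappears, and the geometry decides the outcome.

**Theorem 2.** Let $X$ be a locally compact Hadamard space without flat triangles. Then Theorem 1 also holds for $\tau=2/5$.

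*Proof.* The numbers $2\rho_n-\frac12$ are now nonnegative and summable. The triangle inequality along $y_{n-1},x_n,z,x_{n+1},y_n$ gives $\Delta_n^2\le4(W_n+W_{n+1})$. So (8) shows that $W_n$ is bounded and convergent. Consequently $R_n(z)$ and both brackets on the left of (8) tend to zero.

The first bracket equals
$$\tfrac12(s_n-e_{n-1})^2+\tfrac12\big((s_n+e_{n-1})^2-\Delta_n^2\big),$$
so $\Delta_n-2s_n\to0$ and $\Delta_n-2e_{n-1}\to0$. The second gives $\lambda_nE_n-\Delta_n^2/4\to0$. Then (5) yields $e_n^2\ge\Delta_n^2/4-o(1)$. Together with (7), this gives $\Delta_n-2e_n\to0$ and $R_n(y_n)\to0$. In particular, $\Delta_{n+1}-\Delta_n\to0$.

Let $p$ be the midpoint of $[x_{n+1},w]$. Convexity of $F(y_n,\cdot)$ and $R_n(p)\ge0$ imply

$$\tfrac12d^2(x_n,x_{n+1})+\tfrac12d^2(x_n,w)-\tfrac14d^2(x_{n+1},w)-d^2(x_n,p)\le\tfrac12R_n(w). \tag{9}$$

Suppose that $\Delta_{n_k}\to\delta>0$. Closed bounded subsets of $X$ are compact, so we may assume that $x_{n_k+j}\to\bar x_j$ for $j=0,1,2$ and $y_{n_k+j}\to\bar y_j$ for $j=0,1$. Then $d(\bar y_0,\bar y_1)=\delta$, and for $j=0,1$

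$$d(\bar x_j,\bar y_j)=d(\bar y_j,\bar x_{j+1})=\delta/2,\qquad d(\bar x_j,z)=d(\bar x_{j+1},z),\qquad d(\bar x_j,\bar x_{j+1})\ge\delta/2.$$

The middle equality follows from the convergence of $W_n$, and the last inequality from $s_{n+1}\le m_n$.

Pass to the limit in (9) with $w=y_n$ and with $w=z$. By Lemma 2, the triangles $(\bar x_j,\bar x_{j+1},\bar y_j)$ and $(\bar x_j,\bar x_{j+1},z)$ are degenerate. Both are isosceles with a base of positive length. Hence both $\bar y_j$ and $z$ are the midpoint of $[\bar x_j,\bar x_{j+1}]$. This gives $\bar y_0=z=\bar y_1$, a contradiction.

Thus $\Delta_n\to0$, and we finish as in Theorem 1. ■

## 5. Regularized adaptive algorithm

The next method is Algorithm 4 of [1]. It uses Halpern's anchoring [16].

**Algorithm 2.**

**Initialization.** In addition to the data of Algorithm 1, take $u\in C$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

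**Step 1.** Put $z_n=\alpha_nu\oplus(1-\alpha_n)x_n$.

**Steps 2 and 3** are those of Algorithm 1.

**Theorem 3.** Let $X$ be a Hadamard space, let problem (1) be admissible, and let $\tau<2/5$. Then the sequences $(x_n)$, $(y_n)$ and $(z_n)$ of Algorithm 2 converge in the metric to the projection $P_Su$.

*Proof.* Take $z=P_Su$ in the definition of $W_n$. We have
$$\Delta_n\le s_n+e_{n-1}+\alpha_nd(u,x_n).$$
Since $\lim4\rho_n<1$, Young's inequality provides $c\in(0,\frac12)$ and $K>0$ such that, for large $n$,
$$2\rho_n\Delta_n^2\le(1-2c)(s_n^2+e_{n-1}^2)+K\alpha_n^2d^2(u,x_n).$$
By (2),
$$d^2(z_n,z)\le\alpha_nd^2(u,z)+(1-\alpha_n)d^2(x_n,z)-\alpha_n(1-\alpha_n)d^2(u,x_n).$$
Insert these estimates and (7) into (6). Once $\alpha_n\le c$, we obtain

$$W_{n+1}\le(1-\alpha_n)W_n-c(s_n^2+e_{n-1}^2)+\alpha_n\beta_n, \tag{10}$$

where $\beta_n=d^2(u,z)-\big(1-(K+1)\alpha_n\big)d^2(u,x_n)$. Eventually $\beta_n\le d^2(u,z)$, so $(W_n)$ is bounded.

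Consider a subsequence along which $\liminf(W_{n+1}-W_n)\ge0$. By (10), $s_n$ and $e_{n-1}$ tend to zero along it, and hence so does $\Delta_n$. By Lemma 6, the weak cluster points of $x_n$ along it lie in $S$. Weak lower semicontinuity of $d^2(u,\cdot)$ and the choice of $z$ give $\limsup\beta_n\le0$ along this subsequence.

Lemma 4 yields $W_n\to0$. Thus $x_n\to z$ and $e_n\to0$, so $y_n\to z$ and $z_n\to z$ as well. ■

## 6. Divergence in spaces other than trees

We identify the plane with $\mathbb C$ and put $\omega(x,y)=\langle ix,y\rangle=\operatorname{Im}(\bar xy)$. In the presence of a flat triangle, a linear monotone problem already shows that Theorem 1 is exact.

**Example 1.** Let $C$ be the regular octagon with vertices $v_n=e^{in\pi/4}$, and let $F=-\omega$. This problem is admissible, with $0\in S$. Put
$$u_n=\tfrac12(v_{n+1}-v_n),\qquad y_n=v_n,\qquad x_n=v_n-u_{n-1},\qquad\lambda=1/\sqrt2.$$
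Then $\lambda iv_n=u_{n-1}+u_n$, and therefore
$$x_n+\lambda iy_{n-1}=v_n+u_{n-2},\qquad x_n+\lambda iy_n=x_{n+1}.$$
The vector $u_{n-2}=-iu_n$ is an outer normal to the side $[v_n,v_{n+1}]$, so the first of these points projects onto $y_n$. Thus Step 2 reproduces these sequences. Moreover,
$$\lambda E_n=\langle u_n-u_{n-2},u_n\rangle=|u_n|^2,\qquad\Delta_n^2+e_n^2=5|u_n|^2.$$
For $\tau\ge2/5$ the step never changes, and Algorithm 1 has period eight. After rescaling, the octagon fits into any flat triangle.

A general space need not contain a flat piece. We therefore construct a cycle that survives perturbations and is described by distance functions alone.

**Theorem 4.** Let $X$ be a Hadamard space that is not an $\mathbb R$-tree, and let $\tau>2/5$. Then there are an admissible problem in $X$ and initial data for which the sequence $(x_n)$ of Algorithm 1 does not converge weakly. The same is true for Algorithm 2, with any anchor $u\in C$, whenever $\sup\alpha_n$ is sufficiently small.

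*Proof.* **1. A planar cycle.** Let $N$ be large, $\theta=2\pi/N$ and $\zeta=e^{i\theta}$. For a complex number $\chi$ to be chosen, put $q_k=\zeta^k$ and $p_k=\chi\zeta^{k-1}$. Let $M$ be the set of all these points. For $\varepsilon\ge0$ and $p\in M$ define

$$\bar\psi(w)=\varepsilon\Big(|w|^2+\sum_{p'\in M}|w-p'|\Big),\qquad g(p)=2p+\sum_{p'\in M\setminus\{p\}}\frac{p-p'}{|p-p'|},$$

and put $\bar G(x,y)=-\omega(x,y)+\bar\psi(y)-\bar\psi(x)$. We look for $\chi\in\mathbb C$ and $\sigma_1,\sigma_2\in\mathbb R$ such that

$$p_1-p_0=\sigma_1\big(i-\varepsilon g(p_1)\big),\qquad q_1-p_1=\sigma_2\big(i-\varepsilon g(q_1)\big). \tag{11}$$

For $\varepsilon=0$ this is a nonsingular real linear system. Its solution is
$$\chi=\cos\theta\,\big(1+i\tan\tfrac\theta2\big),\qquad\sigma_1=2\cos\theta\tan\tfrac\theta2,\qquad\sigma_2=\tan\tfrac\theta2.$$
Put $t_1=\bar G(q_0,p_1)$, $t_2=\bar G(q_0,q_1)$ and $t_3=\bar G(q_0,p_2)$. For $\varepsilon=0$ we have $t_j=-j\theta/2+O(\theta^3)$. Hence, for large $N$,

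$$0<\sigma_2<\sigma_1,\qquad t_3<t_2<-\tfrac34\theta<t_1<0. \tag{12}$$

Let $\varphi$ be the continuous function with $\varphi(0)=0$ that has slope $\sigma_2$ to the left of $-\frac34\theta$ and slope $\sigma_1$ to the right. It is convex and strictly increasing. For $\varepsilon=0$,
$$\varphi(t_3)-\varphi(t_2)-\varphi(t_1)=\tfrac14\theta^2+O(\theta^4),\qquad |q_1-q_0|^2+|p_2-q_1|^2=\tfrac54\theta^2+O(\theta^4).$$
Since $\tau>2/5$, we can fix $N$ so that

$$2\big(\varphi(t_3)-\varphi(t_2)-\varphi(t_1)\big)<\tau\big(|q_1-q_0|^2+|p_2-q_1|^2\big). \tag{13}$$

The $2N$ points of $M$ are distinct, so the implicit function theorem solves (11) for small $\varepsilon>0$. Fix $\varepsilon\in(0,1)$ so small that (12) and (13) persist and $M\subset\{|v|\le2\}$.

**2. The problem in $X$.** Let $K=8/\varepsilon$ and $D=\{|v|\le K\}$. Take the map $v\mapsto\hat v$ of Lemma 3 with a small $\delta$. Below, $o(1)$ refers to $\delta\to0$, and all estimates are uniform in the points involved. Let $C$ be the closed ball of radius 3 about $\hat0$. For $j=0,1,2,3$ put $h_j=d^2(\cdot,\widehat{Ki^j})/(2K)$, and define

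$$\Xi=\tfrac12(h_2-h_0)+\tfrac i2(h_3-h_1),\qquad\psi=\frac{\varepsilon K}2\sum_jh_j+\varepsilon\sum_{p\in M}d(\cdot,\hat p),$$

$$G(x,y)=-\omega(\Xi x,\Xi y)+\psi(y)-\psi(x),\qquad F=\varphi\circ G.$$

In the plane, these formulas would give $\Xi v=v$ and $G=\bar G$. Hence $\Xi\hat v=v+o(1)$ and $G(\hat v,\hat v')=\bar G(v,v')+o(1)$. By (3), $\Xi$ is 2-Lipschitz for small $\delta$, so $|\Xi|\le7$ on $C$. The function $G$ is Lipschitz on $C\times C$, with a constant independent of $\delta$.

For $|v|\le7$ the numbers $c_j(v)=\frac12(\varepsilon K+\langle iv,i^j\rangle)$ are positive, and

$$-\omega(v,\Xi w)+\psi(w)=\sum_jc_j(v)h_j(w)+\varepsilon\sum_{p\in M}d(w,\hat p). \tag{14}$$

So $G(x,\cdot)$ is convex and continuous, and $G(y,x)=-G(x,y)$. Conditions 1, 2 and 4 follow. The superlevel sets of $F(\cdot,y)$ are closed and convex, which gives condition 3.

For condition 5, observe that
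$$|G(x,y)-G(x,z)-G(z,y)|=|\omega(\Xi z-\Xi x,\Xi y-\Xi z)|\le4\,d(x,z)\,d(z,y).$$
Also $|\varphi(t+t')-\varphi(t)-\varphi(t')|\le\mathrm{const}\cdot(t^2+t'^2)$, because $\varphi$ is Lipschitz and is linear near zero. Since $|G(x,y)|\le\mathrm{const}\cdot d(x,y)$, condition 5 follows.

The function (14) is strongly convex, uniformly in $v$. Its minimizer $w(v)$ over $C$ therefore depends continuously on $v$. By Brouwer's theorem, $\Xi w(v)=v$ for some $|v|\le7$, and then $w(v)\in S$. The problem is admissible.

**3. Comparison with the plane.** We claim that for each $w\in C$ there is $v_w\in D$ with

$$|v_w-v|\le d(w,\hat v)+o(1)\qquad\forall v\in D. \tag{15}$$

Choose $v_w$ to minimize $d(w,\hat v)$ up to an error $\delta$. For $v\in D$ and $t\in(0,1)$, inequality (2) shows that the image of $(1-t)v_w+tv$ is within $O(\sqrt\delta)$ of $(1-t)\hat v_w\oplus t\hat v$. The choice of $v_w$ and a second use of (2) give
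$$d^2(w,\hat v_w)\le(1-t)d^2(w,\hat v_w)+t\,d^2(w,\hat v)-t(1-t)d^2(\hat v_w,\hat v)+O(\sqrt\delta).$$
Dividing by $t=\delta^{1/4}$ proves (15).

**4. Persistence of the cycle.** Let $(y,x,p,\sigma)$ be one of the quadruples
$$(q_k,p_k,p_{k+1},\sigma_1),\qquad(q_k,p_{k+1},q_{k+1},\sigma_2).$$
We show that for each sufficiently small $\eta>0$, and then for sufficiently small $\delta$, all $x',y'\in C$ satisfy

$$d(y',\hat y)\le\eta,\quad d(x',\hat x)\le2\eta\quad\Longrightarrow\quad d\big(\operatorname{prox}_{F(y',\cdot)}x',\hat p\big)\le\eta. \tag{16}$$

Consider
$$H_0(w)=\sigma\sum_jc_j(y)h_j(w)+\sigma\varepsilon\sum_{p'\in M\setminus\{p\}}d(w,\hat p')+\tfrac12d^2(w,\hat x).$$
Its planar counterpart $\bar H_0$ is convex. The gradient of $\bar H_0$ at $p$ is $\sigma(-iy+\varepsilon g(p))+p-x$, which vanishes by (11) and rotational symmetry. Since $H_0$ is a nondecreasing function of the distances from $w$ to finitely many points $\hat v$, inequality (15) gives
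$$H_0(w)\ge\bar H_0(v_w)-o(1)\ge\bar H_0(p)-o(1)\ge H_0(\hat p)-o(1)\qquad\forall w\in C.$$

On the ball $d(w,\hat p)\le\eta$, the value $G(y',w)$ is close to $t_1$ or $t_2$, respectively. By (12), $\varphi$ is affine there with slope $\sigma$. So on this ball $H=F(y',\cdot)+\frac12d^2(\cdot,x')$ equals, up to a constant,
$$H_0(w)+\sigma\varepsilon\,d(w,\hat p)-\sigma\omega(\Xi y'-y,\Xi w)+\tfrac12\big(d^2(w,x')-d^2(w,\hat x)\big).$$
By (3), the last two terms together are Lipschitz in $w$ with constant $(4\sigma+2)\eta+o(1)$. If $d(w,\hat p)=\eta$, it follows that
$$H(w)-H(\hat p)\ge\sigma\varepsilon\eta-(4\sigma+2)\eta^2-o(1)>0.$$
As $H$ is convex, its minimizer lies in the ball. This proves (16).

Now start from $x_1=\hat p_1$, $y_0=\hat q_0$ and $\lambda_1=1$. For Algorithm 2 assume $\alpha_n\le\eta/6$, so that $d(z_n,x_n)\le\eta$. For small $\eta$ and $\delta$, induction gives
$$d(x_n,\hat p_n)\le\eta,\qquad d(y_n,\hat q_n)\le\eta,\qquad\lambda_n=1.$$
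Indeed, (16) propagates the first two relations. The quantities $E_n,\Delta_n,e_n$ are then within $O(\eta)+o(1)$ of their planar values, so (13) keeps the step unchanged.

The closed $\eta$-balls about $\hat p_1$ and $\hat p_2$ are convex and disjoint, and each contains a subsequence of $(x_n)$. Hence $(x_n)$ has no weak limit. ■

## 7. Algorithm 1 on $\mathbb R$-trees

In this section $X$ is a complete $\mathbb R$-tree. If $p=\operatorname{prox}_fx$, then

$$f(w)-f(p)\ge\begin{cases}d(x,p)\,d(p,w)&\text{if }p\notin[x,w],\\ -d(x,p)\,d(p,w)&\text{always.}\end{cases} \tag{17}$$

The second bound follows from (4) and the triangle inequality. For the first, apply (4) on the common initial part of $[p,w]$ and $[p,x]$, and extend by convexity.

Fix $z\in S$. Let $r_n=d(x_n,z)$, and let $t_n$ be the length of $[x_n,y_n]\cap[x_n,z]$. Put
$$L_n=\tfrac16\big(3r_n^2-10s_n^2+7s_nt_n\big).$$
The negative term is modelled on the unconstrained Hilbert case. The term with $t_n$ distinguishes motion towards the solution from motion away from it.

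**Lemma 7.** The sequences of Algorithm 1 satisfy

$$\Delta_{n+1}^2+L_{n+1}\le L_n+4\lambda_nE_n-e_n^2,\qquad 0\le\tfrac12r_{n+1}^2\le L_n+4\lambda_nE_n-2e_n^2. \tag{18}$$

*Proof.* Drop the index $n$ and mark the index $n+1$ by a prime. Put $h=\lambda F(y,\cdot)$, $g=-h(x')$ and $\Lambda=\lambda E$. Since $h(y')\le h(x')$, inequality (17) gives $x'\in[x,y']$. By Lemma 5, $s'\le m$.

We shall use no other property of $y'$. The second inequality of (18) will therefore follow from the first on replacing $y'$ by $x'$. We must prove that

$$Q:=6\Delta'^2+6e^2+3(r'^2-r^2)-10s'^2+7s't'+10s^2-7st\le24\Lambda.$$

We have $h(y)=0$ and $h\le0$ on $[y,z]$. By (17), every $w\in[y,z]$ satisfies

$$g\ge m\,d(x',w)\ \text{ if }x'\notin[x,w],\qquad g\ge-m\,d(x',w)\ \text{ always.} \tag{19}$$

Let $c$ be the centre of the tripod spanned by $x,y,z$, so that $c\in[y,z]$ and $d(x,c)=t$. Applying (17) also to the step that produced $y$, we get three possibilities.

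- **(a)** $y\in[x,x']$. Then $m=s+e$, $g\ge me$ and $\Lambda\ge g-se\ge e^2$.
- **(b)** $y\notin[x,x']$ and $x'\notin[x,y]$. Then $g\ge me$ and $\Lambda\ge se+g$.
- **(c)** $x'\in[x,y]$ and $x'\ne y$. Then $s=m+e$ and $\Lambda\ge se+g$.

**Case I: $x'\notin[x,z]$.** Here $t'=0$. By (19), $g\ge mr'$ and $g\ge m(m-t)$. Put $k=12es'-4s'^2$, so that $k\le9e^2$. Since $\Delta'\le e+s'$,
$$Q\le12e^2+k+3(r'^2-r^2)+10s^2-7st.$$

(a) By (17) and convexity, $h$ decreases strictly on $[x,x']$. As $h(c)\le h(y)$, we have $c=y$ and $t=s$. Put $\ell=\max\{r'-e,0\}$. Then $r\ge s+\ell$ and $r'\le e+\ell$, so $Q\le24e^2+6e\ell$. On the other hand, $\Lambda\ge m(e+\ell)-se\ge e^2+e\ell$.

In (b) and (c) we use $r'^2-r^2\le2mr'-m^2\le2g-m^2$, which gives

$$Q-24\Lambda\le12e^2+k-3m^2+10s^2-24se-(7st+18g). \tag{20}$$

(b) Suppose first that $e\ge m$. Then $k\le12em-4m^2$, and (20) is at most
$$12e^2-6em-7m^2+10s^2-24se.$$
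This is convex in $s\in[e-m,e+m]$. Its endpoint values $-2e^2-2em+3m^2$ and $-2e^2-10em+3m^2$ are nonpositive.

Suppose next that $e<m$. Then $7s\le18m$, so
$$7st+18g\ge7st+18m\max\{e,m-t\}\ge7s(m-e)+18me.$$
Thus (20) is at most
$$21e^2-3m^2-18me+10s^2-7sm-17se.$$
This is convex in $s\in[m-e,m+e]$. Its endpoint values $48e(e-m)$ and $14e^2-22me$ are nonpositive.

(c) Here $0\le t\le m$, so $7st+18g\ge\min\{18m^2,7sm\}$. Thus (20) is at most the larger of
$$-2e^2+k-4me-11m^2\le-2(e-2m)^2-3m^2$$
and
$$-2e^2+k-11me\le-2e^2+es'-4s'^2.$$
Both are nonpositive.

**Case II: $x'\in[x,z]$.** Here $r=m+r'$ and $t'\le\min\{s',r'\}$, so $7s't'-6mr'\le s'^2$. Hence
$$Q\le12e^2+12es'-3s'^2-3m^2+10s^2-7st.$$

(a) We have $t=s\le m$ and $12es'-3s'^2\le12e^2$. So $Q\le24e^2\le24\Lambda$.

(b) We have $t=(s+m-e)/2\le m$ and $s-t\le e$. Therefore
$$10s^2-7st-3m^2\le3(s^2-t^2)+7s(s-t)\le10se+3et.$$
Since $12e^2=12e(s+m)-24et$, it follows that $Q\le22se+24me\le24\Lambda$.

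(c) Put $j=d(x',c)=t-m$ and $\ell=e-j\in[0,e]$. By (19), $\Lambda\ge e^2+m\ell$. Substituting into the definition of $Q$ and using $m\ge s'$, we get
$$Q-24\Lambda\le6\Delta'^2-10s'^2+7s't'-6m(r'-j)-15e^2+(7e-11s')\ell.$$
The segments $[x',y]$ and $[x',y']$ have a common part of length at least $\min\{t',j\}$.

If $t'\le j$, then $\Delta'\le e+s'-2t'$, and so $6\Delta'^2+7s't'\le6(e+s')^2$. Since $r'\ge j$,
$$Q-24\Lambda\le-(3e-2s')^2+(7e-11s')\ell.$$
This bound is affine in $\ell$. It is nonpositive at $\ell=0$, and also at $\ell=e$, where it equals $-2e^2+es'-4s'^2$.

If $t'>j$, then $\Delta'\le\ell+s'-j$, and so $\Delta'^2\le(\ell+s')^2-js'$. Also $7s't'-6m(r'-j)\le s'^2+6js'$. Using $\ell\le e$, we obtain
$$Q-24\Lambda\le-2\ell^2+\ell s'-3s'^2\le0.\qquad ■$$

**Theorem 5.** Let $X$ be a complete $\mathbb R$-tree, let problem (1) be admissible, and let $\tau<1/2$. Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same solution.

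*Proof.* By (5), there is $\gamma>0$ such that $4\lambda_nE_n-e_n^2\le(1-\gamma)\Delta_n^2$ for large $n$. Put $V_n=\Delta_n^2+L_n$. Lemma 7 gives
$$V_{n+1}\le V_n-\gamma\Delta_n^2,\qquad0\le\tfrac12r_{n+1}^2\le V_n.$$
Hence $V_n$ converges and $\Delta_n\to0$. Then $e_n\to0$ and $t_n\le s_n\to0$, so $r_n$ converges. Lemma 6 applies. ■

**Example 2.** Let $\mu=\sqrt{10}-3$, $\nu=\sqrt{10}/2$ and $C=[-\nu,\nu]$. Let $A$ be the odd piecewise linear function with nodes $A(0)=0$, $A(\nu\mu)=1$ and $A(\nu)=\mu$. Since $A(x)$ has the sign of $x$, the bifunction $F(x,y)=A(x)(y-x)$ defines an admissible problem with $S=\{0\}$.

Let $(y_n)_{n\ge0}$ repeat the values $\nu,\ \nu\mu,\ -\nu,\ -\nu\mu$, and put $x_n=y_n+A(y_{n-1})\in C$. The identities $\nu(1-\mu)=1+2\mu$ and $\nu(1+\mu)=2-\mu$ give $x_{n+1}=x_n-A(y_n)$. So these sequences satisfy Step 2 with $\lambda_n=1$. Moreover, $E_n=e_n^2$ and $\Delta_n^2=\frac52e_n^2$.

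For $\tau\ge4/7$ the step never changes, and Algorithm 1 has period four. After rescaling, this example fits into every tree with more than one point.

Theorems 1, 2, 4 and 5, together with Examples 1 and 2, prove the table of Section 1.

**Remark 2.** The adaptive extraproximal method [1, Algorithm 1] shows no such dependence on the space. It converges for $\tau<1$ [1, Theorem 1]. For $\tau\ge1$, take $C=[0,1]$, $F(x,y)=x(y-x)$ and $x_1=\lambda_1=1$. The method then stays at the non-solution $x_n=1$. Its admissible range is thus $(0,1)$ in every Hadamard space with more than one point.

## 8. Conclusions

For solvable problems satisfying conditions 1–5, the critical tolerance of the adaptive two-stage algorithm is $2/5$ in every Hadamard space that is not an $\mathbb R$-tree. On trees it is strictly larger, so the behaviour of the algorithm characterizes trees among Hadamard spaces. Among locally compact spaces, its behaviour at $\tau=2/5$ detects flat triangles. The regularized algorithm of [1] converges in the metric for all $\tau<2/5$, and outside trees this bound cannot be raised.

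We have not determined the exact critical tolerance on trees, which lies in $[1/2,4/7]$. The endpoint $\tau=2/5$ remains open for the regularized algorithm. For Algorithm 1 it remains open in spaces that are not trees, are not locally compact and contain no flat triangle.

## References

[1] V. Semenov, Y. Vedel, Convergence of adaptive methods for equilibrium problems in Hadamard spaces, in: Information Technology and Interactions (IT&I-2020), Kyiv, 2020.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[3] G. M. Korpelevich, An extragradient method for finding saddle points and for other problems, Matecon 12 (1976) 747–756.

[4] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Math. Notes 28 (1980) 845–848.

[5] S. I. Lyashko, V. V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, in: Optimization and Its Applications in Control and Data Sciences, Springer, Cham, 2016, pp. 315–325.

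[6] Y. I. Vedel, G. V. Sandrakov, V. V. Semenov, L. M. Chabak, Convergence of a two-stage proximal algorithm for the equilibrium problem in Hadamard spaces, Cybernetics and Systems Analysis 56 (2020) 784–792.

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, On the convergence of single-call stochastic extra-gradient methods, in: Advances in Neural Information Processing Systems 32, 2019.

[8] The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities, preprint, 2026 (cited from memory; not used in the proofs).

[9] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373 (2026).

[10] S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975 (2026).

[11] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

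[12] M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

[13] B. Kleiner, The local structure of length spaces with curvature bounded above, Math. Z. 231 (1999) 409–456.

[14] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[15] H. Khatibzadeh, V. Mohebbi, Monotone and pseudo-monotone equilibrium problems in Hadamard spaces, J. Aust. Math. Soc. (2019), doi:10.1017/S1446788719000041.

[16] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.
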